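# Weighted bootstrap approximations of arbitrary polynomial order for kernel deconvolution density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct data-dependent bootstrap weights for kernel deconvolution estimators of a density and its derivatives. For any prescribed $A$, the unconditional distribution of the bootstrap maximal deviation is within $O(n^{-A})$ of the distribution of the maximal deviation of the estimator from its mean. The bootstrap is not iterated. We assume known *ordinary smooth* errors whose characteristic function obeys derivative bounds of all orders, a kernel with a smooth flat-top Fourier transform, a local lower bound on the density of the observations, and a bandwidth with $n^{-1/2+\eta}\le h\le n^{-\eta}$ for some $\eta>0$. The standardizing function is nonrandom or is computed from independent data. By setting aside a vanishing fraction of the sample, we obtain uniform confidence bands whose coverage error is $O(n^{-A})$ plus a term due to smoothing bias.

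**Keywords:** Deconvolution, weighted bootstrap, confidence band, coverage error, moment matching.

**Mathematics Subject Classification:** 62G07, 62G09, 62G15

## 1 Introduction

Suppose that we observe independent and identically distributed (iid) random variables

$$X_i=Z_i+\epsilon_i,\qquad i=1,\dots,n,$$

where $Z_i$ has an unknown density $f$ and is independent of the error $\epsilon_i$, whose density $\psi$ is known. Write $g=f*\psi$ for the density of $X_i$, and put $\phi_u(t)=\int u(x)e^{itx}dx$. For a kernel $K$ and a bandwidth $h$, the estimator of Carroll and Hall (1988) and Stefanski and Carroll (1990) is

$$f_n(t)=\frac1n\sum_{i=1}^n k(t-X_i),\qquad k(x)=\frac1{2\pi}\int e^{-itx}\,\frac{\phi_K(ht)}{\phi_\psi(t)}\,dt. \tag{1}$$

The derivative $f^{(\ell)}$, $\ell=0,\dots,p$, is estimated by $f_n^{(\ell)}$. We deal with ordinary smooth errors, for which $|\phi_\psi(t)|$ decays like a power $|t|^{-\beta}$.

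Uniform confidence bands require the distribution of the maximal deviation of $f_n^{(\ell)}$. Bissantz et al. (2007) found its Gumbel limit and also studied Efron's bootstrap. Al-Sharadqah, Mojirsheibani and Pouliot (2020) proved that the weighted bootstrap with iid weights has, unconditionally, the same limit. They gave no rate, and they left open whether more elaborate weights could do better. Lounici and Nickl (2011) gave conservative bands based on wavelet estimators. Kato and Sasaki (2018) obtained coverage $1-\alpha+o(1)$ with Gaussian weights when $\psi$ has to be estimated.

Rates have mostly been studied without measurement error. Hall (1991) showed that the Gumbel approximation has only logarithmic accuracy, whereas the bootstrap error is at most $(nh)^{-1/2}$ up to logarithms. See also Hall (1993), Neumann (1998), and Chernozhukov et al. (2014).

Higher accuracy depends on matching higher moments. Independent weights can match three moments (Mammen (1993), Zhilova (2020)). They cannot match four, because no centered variable has second, third and fourth moments all equal to one. For this reason the higher-order couplings of Cattaneo et al. (2026) stop at order three for the weighted bootstrap. In fixed dimension one can go further by iterating the bootstrap (Hall and Martin (1988)). For maxima of high-dimensional sums, Koike (2024) proved second-order accuracy of a double wild bootstrap. Jirak and Peer (2027) obtained corrections of any order for such maxima, but they need correlations bounded away from one, and a fixed polynomial error due to dependence remains. We know of no earlier bootstrap approximation of arbitrary polynomial order for the supremum of a kernel estimator, with or without measurement error.

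In this paper we obtain such an approximation from a single weighted bootstrap with dependent weights. Theorem 2 replaces the common Gumbel limit of Al-Sharadqah et al. (2020) by an $O(n^{-A})$ bound, for any prescribed $A$, on the distance between the two finite-sample distributions. It also couples the entire processes to this accuracy. Theorem 3 gives split-sample bands with coverage error $O(n^{-A})$, apart from smoothing bias.

These results need more derivatives of $\phi_K$ and $\phi_\psi$ than the earlier theorem and, in general, a lower bound for $g$ on a longer interval. They also need $nh^2$ to grow polynomially, which the earlier bandwidth conditions imply whenever $\psi$ is square integrable. The standardizing function must be nonrandom or be computed from separate observations.

## 2 Main results

### 2.1 Preliminaries

Fix an integer $p\ge0$. Let $\mathbb H$ be the Sobolev Hilbert space of order $p+1$ on $[0,1]$, with norm $\|\cdot\|$. For $F\in\mathbb H$ and $\ell\le p$, the supremum of $|F^{(\ell)}|$ and its Hölder constant of order $1/2$ are at most $C\|F\|$. Put $Y(x)=k(\cdot-x)\in\mathbb H$ and

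$$V_n=\sqrt n\,(f_n-Ef_n),\qquad V_n^*=n^{-1/2}\sum_{i=1}^m\xi_iY(X_i), \tag{2}$$

where $m\le n$ and the weights $\xi_i$ sum to zero. When $m=n$, we have $V_n^*=\sqrt n(f_{nn}-f_n)$, where $f_{nn}=n^{-1}\sum_i(1+\xi_i)k(\cdot-X_i)$ is the weighted bootstrap estimator. For a positive continuous function $w$ on $[0,1]$, define

$$T(F)=T_{\ell,w}(F)=h^{\beta+\ell+1/2}\sup_{0\le t\le1}\frac{|F^{(\ell)}(t)|}{w(t)},\qquad \rho(w)=\frac{\sup w}{\inf w}.$$

The known result involves the conditions

$$\int|\phi_f(t)|\,|t|^{r-1}dt<\infty\quad\text{for some } r>p+1, \tag{3}$$

$$nh^{2(\beta+r)-1}\log(1/h)\to0,\qquad nh^{2(\beta+\ell)+1}/\log(1/h)\to\infty. \tag{4}$$

With $C_0=\lim_{t\to\infty}t^\beta\phi_\psi(t)$, its normalizing constants are

$$C_{1,\ell}=\frac{\int|x|^{2(\beta+\ell)}\phi_K^2(x)\,dx}{2\pi|C_0|^2},\qquad d_{n,\ell}=\sqrt{2\log(1/h)}+\frac{\log\{(C_{1,\ell+1}/C_{1,\ell})^{1/2}/(2\pi)\}}{\sqrt{2\log(1/h)}}.$$

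**Theorem 1** *[Bissantz et al. (2007); Al-Sharadqah et al. (2020).] Suppose that assumptions A0–A3 of Al-Sharadqah et al. (2020), which include (3), hold together with (4). Let $w^2$ be $g$, or an estimator $\widehat g$ with $\sup_{[0,1]}|\widehat g-g|=o_p(1/\log(1/h))$. Then*

$$P\Big\{\sqrt{2\log(1/h)}\,\big(C_{1,\ell}^{-1/2}\,T(V_n)-d_{n,\ell}\big)\le z\Big\}\to\exp(-2e^{-z}). \tag{5}$$

*The same limit holds for $V_n^*$ when $m=n$ and the weights are the deviations from their sample mean of iid variables that are independent of the data, have variance one, and have a finite moment generating function near zero.*

Al-Sharadqah et al. (2020) also obtain this limit when a kernel estimator $\widehat g$ is bootstrapped as well. Theorem 1 serves here only for comparison. Our own assumptions are as follows.

**Assumption B0.** The function $\phi_\psi$ has no zeros, and $t^\beta\phi_\psi(t)\to C_0\ne0$ as $t\to\infty$, for some $\beta>0$. On $\{|t|\ge1\}$ it is infinitely differentiable, with $|(1/\phi_\psi)^{(j)}(t)|=O(|t|^{\beta-j})$ for every $j\ge0$.

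**Assumption B1.** The function $\phi_K$ is real, even, infinitely differentiable and supported on $[-1,1]$. It satisfies $|\phi_K|\le1$ and equals one near the origin.

**Assumption B2.** One of the following holds.

(a) The density $g$ is bounded away from zero on every compact interval.

(b) The function $1/\phi_\psi$ is a polynomial, and $g$ is bounded away from zero on a neighborhood of $[0,1]$.

**Assumption B3.** For some $\eta>0$, we have $h\le n^{-\eta}$ and $mh^2\ge n^\eta$, where $m\le n$.

Assumption B0 covers the Laplace, gamma, symmetric gamma and Linnik laws, and their convolutions. Part (a) of B2 holds for every $f$ if $\psi$ is itself bounded away from zero on compact intervals, as the Laplace density is. These assumptions impose no smoothness on $f$.

### 2.2 The proposed weighted bootstrap

Fix an integer $R\ge3$ and put $q=2R$. We write $F_1\equiv F_2$ when the Taylor expansions of $F_1$ and $F_2$ at the origin agree through degree $R$.

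For $y\in\mathbb R^q$, let $s^2(y)=(q-1)^{-1}\sum_i(y_i-\bar y)^2$. For an integer $\nu\ge1$, define

$$Q_\nu(y)=1+\frac{s^2(y)}2+\sum_{j=3}^R\frac{\nu^{-j/2}}{j!}\sum_{\{\pi_1,\dots,\pi_e\}}\nu(\nu-1)\cdots(\nu-e+1)\prod_{a=1}^e\prod_{i\in\pi_a}(y_{R+a}-y_i). \tag{6}$$

The inner sum runs over the partitions of $\{1,\dots,j\}$ into sets of size at least two, listed by their smallest elements. Since $e\le j/2$, the coefficients of $Q_\nu$ are bounded uniformly in $\nu$. Adding the same constant to all the $y_i$ leaves $Q_\nu$ unchanged.

If $y_1,y_2,\dots$ are bounded and iid, the double product in (6) has expectation $\prod_aE(y_1-Ey_1)^{|\pi_a|}$. The usual expansion of the moments of a centered sum therefore gives, as functions of $t$,

$$E\,Q_\nu(ty_1,\dots,ty_q)\equiv E\exp\Big\{t\nu^{-1/2}\sum_{i=1}^\nu(y_i-Ey_i)\Big\}. \tag{7}$$

We would like to have weights with moment generating function $Q_\nu$, but such weights need not exist. The next lemma, proved constructively in the Appendix, provides a substitute.

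**Lemma 1** *There is a constant $v=v(R)\ge1$ with the following property. For every $\nu\ge1$ there is a law $\mathcal L_\nu$ on $\{\zeta\in\mathbb R^q:\sum_i\zeta_i=0\}$, with each moment bounded uniformly in $\nu$, such that*

$$E\exp\big\{I\langle\zeta,y\rangle+(1-vI)\,s^2(y)/2\big\}\equiv Q_\nu(y) \tag{8}$$

*whenever $\zeta\sim\mathcal L_\nu$ and $I\sim\mathrm{Bernoulli}(1/(2v))$ are independent.*

For $m\ge q$, the weights are generated in four steps.

1. Form $M=\lfloor m/q\rfloor$ disjoint blocks $(X_{j1},\dots,X_{jq})$ from $X_1,\dots,X_m$. Leftover observations get weight zero. Choose positive integers $\nu_1,\dots,\nu_M$ that sum to $n$ and differ by at most one.

2. Draw $I_j\sim\mathrm{Bernoulli}(1/(2v))$ and $\zeta_j\sim\mathcal L_{\nu_j}$, independently of each other and of the data.

3. Let $\widehat S_j$ be the sample covariance operator, with divisor $q-1$, of $Y(X_{j1}),\dots,Y(X_{jq})$, and put
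$$\widehat C=\sum_{j=1}^M\nu_j(1-vI_j)\widehat S_j. \tag{9}$$
Given the data and all the $I_j$ and $\zeta_j$, draw $G\sim N(0,\widehat C_+)$. Here $\widehat C_+$ is $\widehat C$ with its negative eigenvalues replaced by zero.

4. The element $G$ lies in the span of the within-block differences of the $Y(X_{ji})$. Let $\gamma$ be the shortest vector with zero sum in every block such that $G=\sum_{j,i}\gamma_{ji}Y(X_{ji})$. Set
$$\xi_{ji}=\sqrt{\nu_j}\,I_j\zeta_{ji}+\gamma_{ji}. \tag{10}$$

The data enter only through the Gram matrix of the $Y(X_i)$, so no unknown quantity is involved.

**Theorem 2** *Suppose that assumptions B0–B3 hold. Let $A>0$, fix $R\ge6(A+1)/\eta$, and let $V_n^*$ be given by (2) with the weights (10).*

(i) *For every $A'>0$, there are versions of $V_n$ and $V_n^*$ on a common probability space such that*

$$P\big\{\|V_n-V_n^*\|>n^{-A'}\big\}\le Cn^{-A}.$$

(ii) *For $\ell=0,\dots,p$ and every nonrandom $w$ with $\rho(w)\le n$,*

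$$\sup_z\big|P\{T_{\ell,w}(V_n^*)\le z\}-P\{T_{\ell,w}(V_n)\le z\}\big|\le Cn^{-A}.$$

*The constants do not depend on $n$, $m$, $h$ or $w$. They depend on $f$ only through a lower bound for $g$ on a fixed compact interval.*

Like Theorem 1, this result is unconditional. Because $m$ may be much smaller than $n$, it nevertheless leads directly to confidence bands.

Suppose that $n+(B+1)m$ observations are available and that $(1-\alpha)(B+1)\in\{1,\dots,B\}$. Compute $f_n$ from the first $n$ observations, and divide the others into $B+1$ groups of size $m$. From one group compute any positive continuous function $\widehat w$ with $\rho(\widehat w)\le n$, such as a truncated estimate of $\sqrt g$. From each of the other groups generate one copy of $V_n^*$, independently. Let $\widehat c$ be the $(1-\alpha)(B+1)$-th smallest of the $B$ resulting values of $T_{\ell,\widehat w}(V_n^*)$. The band is

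$$\mathcal I(t)=\Big[f_n^{(\ell)}(t)\pm\frac{\widehat c\;\widehat w(t)}{\sqrt{nh^{2(\beta+\ell)+1}}}\Big],\qquad0\le t\le1. \tag{11}$$

**Theorem 3** *Under the conditions of Theorem 2, the following bounds hold uniformly in $B$ and $\alpha$.*

(i) *We have* $\big|P\{Ef_n^{(\ell)}(t)\in\mathcal I(t),\ 0\le t\le1\}-(1-\alpha)\big|\le Cn^{-A}.$

(ii) *If (3) also holds then, with $C$ depending in addition on $r$ and on the integral in (3),*

$$\big|P\{f^{(\ell)}(t)\in\mathcal I(t),\ 0\le t\le1\}-(1-\alpha)\big|\le Cn^{-A}+C\,E[\rho(\widehat w)]\sqrt{nh^{2(\beta+r)-1}\log n}.$$

*In particular, the coverage error is $O(n^{-A})$ if $\eta\{2(\beta+r)-1\}>2A+3$.*

**Remark 1** *[Comparison with Theorem 1.]* If $\beta+\ell>1/2$, then (4) implies that $h\le n^{-\eta}$ and $nh^2\ge n^{2\eta}$ for some $\eta>0$ and all large $n$. Thus B3 holds both for $m=n$ and for $m=\lceil n^{1-\eta}\rceil$. By Plancherel's theorem, $\beta>1/2$ whenever $\psi\in L^2$.

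Suppose that the assumptions of Theorems 1 and 2 both hold. Part (ii) of Theorem 2 then gives the limit (5) for the new weights. Now take $m=\lceil n^{1-\eta}\rceil$ and $B=o(n^\eta)$, keep $\alpha$ fixed, and let $\widehat w$ be uniformly consistent for $\sqrt g$. The fraction of observations set aside tends to zero, and $\widehat c/\sqrt{2C_{1,\ell}\log(1/h)}\to_p1$. So (11) has asymptotically the same width as the Gumbel band computed from all the observations with the same $h$.

**Remark 2** *[Independent weights.]* Part (i) of Theorem 2 fails for the weights of Theorem 1 as soon as $A>1$, at least when $g$ is bounded. To see this, fix $t$ and put

$$\Gamma=h^{\beta+1/2}V_n(t),\qquad\Gamma^*=h^{\beta+1/2}V_n^*(t),\qquad y=h^{\beta+1/2}\{k(t-X_1)-Ek(t-X_1)\}.$$

By Plancherel's theorem and (12)–(14) below, $Ey^2$ is of exact order one and $|y|\le Ch^{-1/2}$. By Rosenthal's inequality, each moment of $\Gamma$ and of $\Gamma^*$ is bounded. Part (i) would thus force their moments to agree up to $O(n^{-a})$ for every $a<A$. But $E\Gamma^{*2}=(1-1/n)E\Gamma^2$.

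Rescaling the weights would repair the variance but not the next two moments. If $\mu_3$ and $\mu_4$ are the central moments of the iid variables, then

$$E\Gamma^{*3}-E\Gamma^3=\{\mu_3-1+O(n^{-1})\}\frac{Ey^3}{\sqrt n},\qquad E\Gamma^{*4}-E\Gamma^4=(\mu_4-1)\frac{Ey^4}n+O(n^{-1}).$$

Since $\mu_4\ge1+\mu_3^2$, the coefficients $\mu_3-1$ and $\mu_4-1$ cannot both vanish.

**Bootstrap weights**

A block with $I_j=1$ receives non-Gaussian weights whose variance is too large by the factor $v$. The excess variance leaves room to prescribe their higher moments. It is then subtracted from the Gaussian part through the negative terms in (9). No single block could supply this negative variance, but the other blocks jointly cover it, up to a negligible error. The moments are chosen so that they are correct after averaging over the data.

Several ingredients are known. Zhilova (2020) matches higher moments by adding a non-Gaussian component to a Gaussian one. The coefficients in (6) are unbiased estimators of products of moments, in the spirit of Tukey (1950); Jirak and Peer (2027) also form such products from distinct observations. Calibration by ranks goes back to Barnard (1963); see Hall (1986) for its use with the bootstrap. The proof uses Lindeberg's replacement method and the splitting of a smooth component from a distribution (see Bally and Caramellino (2016)). We believe that the compensation (8)–(10) and the resulting theorems are new.

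The constants depend on $R$ and may be large. We make no claim about small samples, or about conditional accuracy of order $n^{-A}$.

## 3 Proofs

Throughout, $c$ and $C$ are positive constants, and we may assume that $n$ is large. We write $\mathrm{Id}$ for an identity matrix and $\preceq$ for the positive semidefinite order. The distance $d_{TV}$ is the total variation norm of the difference of two laws.

PROOF OF THEOREM 2. Part (i).

For every $j\ge0$ and $\delta>0$, and for $U$ uniform on a fixed compact interval containing $[0,1]$ in its interior, we have (see the Appendix)

$$\sup_x|k^{(j)}(x)|\le Ch^{-\beta-j-1}, \tag{12}$$

$$\sup_{|x|\ge\delta}|k^{(j)}(x)|+\int_{|x|\ge\delta}|k^{(j)}(x)|^2dx\le C, \tag{13}$$

$$\inf_{0\le t\le1}\mathrm{Var}\{k^{(j)}(t-U)\}\ge c\,h^{-2(\beta+j)-1}. \tag{14}$$

Put $\kappa=\eta/6$ and $D=\lceil n^\kappa/h\rceil$. The next two lemmas are also proved in the Appendix. The first reduces the problem to a dimension of order $D$.

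**Lemma 2** *There is a compact interval $J$, containing $[0,1]$ in its interior, on which $g\ge c_g/|J|$ for some $c_g\in(0,1)$, and which has the following property for every $A''>0$ and a suitable integer $d\ge1$ not depending on $n$.*

*Cut $J$ into $D$ equal cells and let $U$ be uniform on $J$. Consider the continuous functions on $J$ that have mean zero and are polynomials of degree at most $d$ on each cell. Let the coordinates of $\Phi:J\to\mathbb R^{Dd}$ be a basis of this space, orthonormal for the law of $U$. Then $\Phi$ has a Borel extension to $\mathbb R$, and there are $Y_0\in\mathbb H$ and a linear map $\mathcal E:\mathbb R^{Dd}\to\mathbb H$ such that, with $\widetilde Y=Y_0+\mathcal E\Phi$,*

$$\sup_{x\in\mathbb R}|\Phi(x)|^2\le CD,\qquad\sup_{x\in\mathbb R}\|Y(x)-\widetilde Y(x)\|\le Cn^{-A''}. \tag{15}$$

**Lemma 3** *For all $N\ge1$ and $\theta\in\mathbb R^{Dd}$, the sum $S_N=\sum_{i\le N}\Phi(X_i)$ satisfies*

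$$d_{TV}(S_N+\theta,S_N)\le C(|\theta|+D)/\sqrt N.$$

We apply Lemma 2 with $A''$ sufficiently large in terms of $A$, $A'$, $\beta$ and $p$. Let $\widehat\Sigma_j$ be the sample covariance matrix of $\Phi(X_{j1}),\dots,\Phi(X_{jq})$, and put

$$a_j=\sqrt{\nu_j}\,I_j\sum_{i=1}^q\zeta_{ji}\Phi(X_{ji}),\qquad\Xi_j=\nu_j(1-vI_j)\widehat\Sigma_j,\qquad\Lambda_j=\Xi_1+\dots+\Xi_j,$$

with $\Lambda_0=0$. Let $W$ and $W'$ be standard normal vectors in $\mathbb R^{Dd}$, independent of each other and of everything else. Define

$$S=\sum_{i=1}^n\{\Phi(X_i)-E\Phi(X_i)\},\qquad S^*=\sum_{j=1}^Ma_j+(\Lambda_M)_+^{1/2}W'.$$

In Steps 1–3 we show that

$$d_{TV}(S,S^*)\le Cn^{-A}. \tag{16}$$

Since $\nu_j\le Cn/m$, (15) lets us choose $\tau^2=CnD/m$ so that always $v\nu_j\operatorname{tr}\widehat\Sigma_j\le\tau^2$. Also put $\sigma^2=n^{1-2\kappa}/D$. Assumption B3 gives $D^2\le4mn^{-4\kappa}$, and hence

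$$\tau/\sigma\le Cn^{-\kappa},\qquad(\sigma\sqrt D+D)/\sqrt n\le Cn^{-\kappa}. \tag{17}$$

*Step 1: lower bounds for $\Lambda_j$.* Let $\Sigma$ be the covariance matrix of $\Phi(X_1)$. A variance is the smallest mean squared deviation from a constant, and $g\ge c_g/|J|$ on $J$. Hence $\Sigma\succeq c_g\mathrm{Id}$. Moreover,

$$E\Xi_j=\nu_j\Sigma/2,\qquad\|\Xi_j\|_{op}\le\tau^2,\qquad E\Xi_j^2\preceq v\tau^2\nu_j\Sigma.$$

Take $t=1/(4v\tau^2)$. From $e^{-x}\le1-x+x^2$ for $|x|\le1$ we get

$$Ee^{-t\Xi_j}\preceq\mathrm{Id}-t\nu_j\Sigma/4\preceq e^{-tc_g\nu_j/4}\,\mathrm{Id}.$$

As in Ahlswede and Winter (2002), independence and the Golden–Thompson inequality $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$ give

$$E\operatorname{tr}e^{-t\Lambda_j}\le Dd\,\exp\{-tc_g(\nu_1+\dots+\nu_j)/4\}.$$

Let $\Omega_0=\{\Lambda_M\succeq(c_gn/8)\mathrm{Id}\}$. By Markov's inequality, (17), and $\sigma^2\le n$,

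$$P(\Omega_0^c)+\max_jP\{\lambda_{\min}(\Lambda_j)<-\sigma^2/4\}\le Cn\exp(-cn^{2\kappa}). \tag{18}$$

*Step 2: smoothing.* Let $H$ be a Borel function with $|H|\le1$. Split $S$ into $R$ independent sums of at least $n/(2R)$ terms each. Convolve the law of each sum with $\delta_0-\delta_\theta$ and apply Lemma 3. The total variation norm is submultiplicative under convolution, so

$$\Big|\sum_{i=0}^R(-1)^i\binom RiEH(S+i\theta)\Big|\le C\Big(\frac{|\theta|+D}{\sqrt n}\Big)^R.$$

On $\Omega_0$, the conditional law of $S^*$ given all the $(a_j,\Xi_j)$ has $R$ convolution factors equal to $N(0,(c_gn/(8R))\mathrm{Id})$. A shift by $\theta$ moves each of them by at most $C|\theta|/\sqrt n$ in total variation. The same bound therefore holds for $S^*$, with the additional term $2^RP(\Omega_0^c)$.

Now put $\theta=\sigma W$, take expectations, and isolate the term $i=0$. By (17) and (18),

$$|EH(S)-EH(S^*)|\le Cn^{-\kappa R}+2^R\max_{1\le i\le R}\big|EH(S+i\sigma W)-EH(S^*+i\sigma W)\big|. \tag{19}$$

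*Step 3: replacing the blocks.* Fix $\sigma_1\in\{\sigma,2\sigma,\dots,R\sigma\}$. For symmetric $\Lambda\succeq-(\sigma^2/2)\mathrm{Id}$, put

$$u(z,\Lambda)=EH\big(z+(\sigma_1^2\mathrm{Id}+\Lambda)^{1/2}W\big),$$

and put $u=0$ for all other $\Lambda$. In the former case the Gaussian covariance is at least $(\sigma^2/2)\mathrm{Id}$. The directional derivatives in $z$ therefore satisfy

$$|\partial_{\theta_1}\cdots\partial_{\theta_e}u(z,\Lambda)|\le C_e\prod_{i=1}^e(|\theta_i|/\sigma). \tag{20}$$

Using a fresh sample, let $b_1,\dots,b_M$ be independent, with $b_j$ a sum of $\nu_j$ independent copies of $\Phi(X_1)-E\Phi(X_1)$. Define

$$u_j=E\,u(a_1+\dots+a_j+b_{j+1}+\dots+b_M,\ \Lambda_j).$$

Then $u_0=EH(S+\sigma_1W)$ and $|u_M-EH(S^*+\sigma_1W)|\le2P(\Omega_0^c)$.

To compare $u_j$ with $u_{j-1}$, condition on $z=\sum_{i<j}a_i+\sum_{i>j}b_i$ and $\Lambda=\Lambda_{j-1}$. These are independent of $(a_j,\Xi_j,b_j)$. At the cost of twice the bound in (18), we may assume that $\Lambda\succeq-(\sigma^2/4)\mathrm{Id}$. Since $\tau^2\le\sigma^2/4$ for large $n$, the functions

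$$\varphi_1(t)=u(z+ta_j,\Lambda+t^2\Xi_j),\qquad\varphi_2(t)=u(z+tb_j,\Lambda)$$

are smooth on $[0,1]$. We must bound $E\varphi_1(1)-E\varphi_2(1)$.

By the heat equation, differentiation of $\varphi_1$ acts on $u$ as the operator $\langle a_j,\nabla\rangle+t\langle\nabla,\Xi_j\nabla\rangle$. The Taylor polynomials of degree $R$ of $\varphi_1$ and $\varphi_2$ are thus obtained by truncating the formal series

$$\exp\{t\langle a_j,\nabla\rangle+t^2\langle\nabla,\Xi_j\nabla\rangle/2\}\,u(z,\Lambda)\qquad\text{and}\qquad\exp\{t\langle b_j,\nabla\rangle\}\,u(z,\Lambda).$$

For $\theta\in\mathbb R^{Dd}$, put $y_i=\sqrt{\nu_j}\langle\theta,\Phi(X_{ji})\rangle$. Apply (8) at the point $ty$, conditionally on the data, and then apply (7). This gives

$$E\exp\{t\langle a_j,\theta\rangle+t^2\langle\theta,\Xi_j\theta\rangle/2\}\equiv E\exp\{t\langle b_j,\theta\rangle\}.$$

For each power of $t$ up to $t^R$, this is an identity between polynomials in $\theta$, so we may substitute $\nabla$ for $\theta$. Hence the two Taylor polynomials have the same expectation.

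To bound the remainders, write $\Xi_j=\pm\sum_{i\le q}\theta_i\theta_i^\top$ with $\sum_i|\theta_i|^2\le\tau^2$. By (20) and $\tau\le\sigma$,

$$\sup_{[0,1]}|\varphi_1^{(R+1)}|\le C\Big(\frac{|a_j|+\tau}\sigma\Big)^{R+1},\qquad\sup_{[0,1]}|\varphi_2^{(R+1)}|\le C\Big(\frac{|b_j|}\sigma\Big)^{R+1}.$$

Lemma 1, (15), and the Marcinkiewicz–Zygmund inequality in Hilbert space give $E|a_j|^{R+1}+E|b_j|^{R+1}\le C\tau^{R+1}$. Therefore $|u_j-u_{j-1}|\le Cn^{-\kappa(R+1)}$, by (17) and (18). Summing over $j\le M\le n$ and using (19), we get $d_{TV}(S,S^*)\le Cn^{1-\kappa R}$. Since $\kappa R\ge A+1$, this proves (16).

*Step 4: return to $\mathbb H$.* By (15),

$$\|V_n-n^{-1/2}\mathcal ES\|\le Cn^{1/2-A''}. \tag{21}$$

It remains to couple $V_n^*$ with $\widetilde V=n^{-1/2}\mathcal ES^*$. Each $\zeta_j$ has zero sum, so $\mathcal Ea_j=\sqrt{\nu_j}I_j\sum_i\zeta_{ji}\widetilde Y(X_{ji})$. Hence the difference between the non-Gaussian parts of $V_n^*$ and $\widetilde V$ has expected norm at most $Cn^{1/2-A''}$.

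The operator $\widetilde C=\mathcal E\Lambda_M\mathcal E^*$ is (9) with $\widetilde Y$ in place of $Y$. By (12) we have $\sup_x\|Y(x)\|\le Cn^{\beta+p+2}$. So, in trace norm,

$$\|\widehat C-\widetilde C\|_1\le Cn^{\beta+p+3-A''}.$$

On $\Omega_0$ we have $\widetilde C\succeq0$. If $P_-$ is the projection onto the negative eigenspaces of $\widehat C$, then

$$\|\widehat C_+-\widehat C\|_1=-\operatorname{tr}(P_-\widehat C)\le\operatorname{tr}\{P_-(\widetilde C-\widehat C)\}\le\|\widehat C-\widetilde C\|_1.$$

The inequality of Powers and Størmer (1970) states that $\|P^{1/2}-Q^{1/2}\|_{HS}^2\le\|P-Q\|_1$ for positive operators $P$ and $Q$. Apply $\widehat C_+^{1/2}$ and $\widetilde C^{1/2}$ to one standard normal vector on the sum of their ranges. On $\Omega_0$ this couples $N(0,\widehat C_+)$ and $N(0,\widetilde C)$ with mean squared distance at most $2\|\widehat C-\widetilde C\|_1$.

For large $A''$, Markov's inequality and (18) now give a coupling with

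$$P\{\|V_n^*-\widetilde V\|>n^{-A'}/2\}\le Cn^{-A}.$$

Glue it to a maximal coupling of $S$ and $S^*$. Part (i) follows from (16) and (21).

Part (ii).

By scaling we may assume that $\inf w=1$. We first show that, for all $\varepsilon\ge0$,

$$\sup_zP\{|T(V_n)-z|\le\varepsilon\}\le C\rho(w)\,\varepsilon\sqrt{\log n}+Cn^{-A}. \tag{22}$$

Take $A'=A+2$. Cut $[0,1]$ into equal intervals, let $t_i$ be their left endpoints, and let $w_i$ be the infimum of $w$ on the $i$-th interval. Put

$$T^\circ(F)=h^{\beta+\ell+1/2}\max_i|F^{(\ell)}(t_i)|/w_i.$$

We always have $\|V_n\|\le Cn^{\beta+p+3}$. By Hölder continuity, $|T(V_n)-T^\circ(V_n)|\le n^{-A'}$ when the number of intervals is a sufficiently large fixed power of $n$. Under the coupling above, we also have $|T^\circ(V_n)-T^\circ(\widetilde V)|\le Cn^{-A'}$, except with probability $Cn^{-A}$.

On $\Omega_0$, and given all the $(a_j,\Xi_j)$, the process $\widetilde V$ is distributed as $G_0=(c_g/8)^{1/2}\mathcal EW$ plus an independent term. The covariance of $\mathcal EW$ is that of $\widetilde Y(U)$. By (14) and (15), each variable $h^{\beta+\ell+1/2}G_0^{(\ell)}(t_i)/w_i$ therefore has standard deviation at least $c/\rho(w)$.

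We now use Nazarov's inequality (see Chernozhukov et al. (2017)). It states that if $N$ jointly normal variables have arbitrary means and standard deviations at least $\sigma_0$, then their maximum falls in a given interval of length $\varepsilon$ with probability at most $(\varepsilon/\sigma_0)(\sqrt{2\log N}+2)$. Apply it conditionally on the independent term, including both signs of each coordinate. This gives

$$\sup_zP\{|T^\circ(\widetilde V)-z|\le\varepsilon\}\le C\rho(w)\,\varepsilon\sqrt{\log n}+P(\Omega_0^c).$$

Replacing $\varepsilon$ by $\varepsilon+Cn^{-A'}$ and using $\rho(w)\le n$, we obtain (22).

Finally, $|T(V_n)-T(V_n^*)|\le C\|V_n-V_n^*\|$. Part (ii) follows from Part (i) and from (22) with $\varepsilon=Cn^{-A'}$. □

PROOF OF THEOREM 3. Part (i).

Condition on $\widehat w$. The band covers $Ef_n^{(\ell)}$ exactly when $T(V_n)\le\widehat c$, and $T(V_n)$ is independent of the $B$ iid bootstrap values. By Theorem 2(ii), replacing $T(V_n)$ by one more independent bootstrap value $T'$ changes the probability of this event by at most $Cn^{-A}$. Exchangeability gives

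$$P\{T'<\widehat c\}\le1-\alpha\le P\{T'\le\widehat c\}.$$

The two probabilities differ by at most the largest atom of the law of $T'$. By (22) and Theorem 2(ii), that atom is at most $Cn^{-A}$.

Part (ii).

The band is unchanged when $\widehat w$ is multiplied by a constant, so assume that $\inf\widehat w=1$. By B1 and (3),

$$\sup_t|Ef_n^{(\ell)}(t)-f^{(\ell)}(t)|\le\frac1\pi\int_{|t|\ge c/h}|t|^\ell|\phi_f(t)|\,dt\le Ch^{r-1-\ell}.$$

Hence the band can cover exactly one of $f^{(\ell)}$ and $Ef_n^{(\ell)}$ only if $|T(V_n)-\widehat c|\le C\sqrt n\,h^{\beta+r-1/2}$. Apply (22) conditionally on $(\widehat w,\widehat c)$, take expectations, and use Part (i). The last assertion follows from $\rho(\widehat w)\le n$ and $h\le n^{-\eta}$. □

## Appendix

PROOF OF LEMMA 1:

Both sides of (8) are unchanged when a constant is added to all the $y_i$, so we work on the hyperplane $\sum_iy_i=0$. Let $\omega$ be the centered normal vector on this hyperplane with $Ee^{\langle\omega,y\rangle}=e^{s^2(y)/2}$. Let $P_\nu$ be the Taylor polynomial of degree $R$ of $e^{-s^2/2}Q_\nu-1$. It has no terms of degree below three, and its coefficients are bounded uniformly in $\nu$.

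On the polynomials $b$ of degree at most $R$, consider the linear map that sends $b$ to the Taylor polynomial of degree $R$ of

$$y\mapsto E\big[b(\omega)\mathbf 1\{|\omega|\le1\}e^{\langle\omega,y\rangle}\big].$$

If the image of $b$ vanishes, then $E[b(\omega)^2\mathbf 1\{|\omega|\le1\}]=0$, so $b=0$. The map is therefore bijective. Let $b_\nu$ solve the finite linear system

$$E\big[b_\nu(\omega)\mathbf 1\{|\omega|\le1\}e^{\langle\omega,y\rangle}\big]\equiv2v\,e^{s^2(y)/2}P_\nu(y/\sqrt v).$$

The right side has no constant term, and its coefficients through degree $R$ are $O(v^{-1/2})$ uniformly in $\nu$. Fix $v$ so large that $|b_\nu|\le1$ on the unit ball for all $\nu$. Then $1+b_\nu\mathbf 1\{|\cdot|\le1\}$ is a probability density with respect to the law of $\omega$, and it is bounded by two.

Let $\zeta/\sqrt v$ have this density. Its moments are bounded uniformly in $\nu$, and

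$$Ee^{\langle\zeta,y\rangle}\equiv e^{vs^2(y)/2}\{1+2vP_\nu(y)\}.$$

Through degree $R$, the left side of (8) is therefore

$$\Big(1-\frac1{2v}\Big)e^{s^2/2}+\frac1{2v}\,e^{s^2/2}(1+2vP_\nu)=e^{s^2/2}(1+P_\nu)\equiv Q_\nu.\qquad\square$$

DERIVATION OF (12)–(14):

The bound (12) follows directly from (1), B0 and B1.

For (13), let $\chi$ be a smooth function equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Split the Fourier transform $(-it)^j\phi_K(ht)/\phi_\psi(t)$ of $k^{(j)}$ by means of $\chi$ and $1-\chi$. The first part is bounded and has fixed compact support, so its inverse transform is bounded in $L^\infty$ and in $L^2$. On the support of the second part we have $|t|\ge1$ and $h\le1/|t|$, so its $i$-th derivative is at most $C|t|^{j+\beta-i}$ in modulus. After $i>j+\beta+1$ integrations by parts, its inverse transform is at most $C|x|^{-i}$ in modulus. This proves (13).

For (14), Plancherel's theorem, B0 and B1 give $\int|k^{(j)}|^2\ge ch^{-2(\beta+j)-1}$. Let $J$ be the support of $U$, let $a$ be a constant, and let $\Delta$ be the $L^2(J)$ norm of $k^{(j)}(t-\cdot)-a$. By (13) we have $\Delta\ge ch^{-\beta-j-1/2}-C|a|$ for small $h$. Restricting the norm to a fixed subinterval of $J$ at positive distance from $[0,1]$, we also get $\Delta\ge c|a|-C$. Together these give $\Delta\ge c'h^{-\beta-j-1/2}$ uniformly in $a$ and $t$, which proves (14). □

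PROOF OF LEMMA 2:

We first find $J$ such that, for every $x\notin J$, there is a signed measure $\pi_x$ on $J$ satisfying

$$\pi_x(J)=1,\qquad\|\pi_x\|_{TV}\le C,\qquad\Big\|Y(x)-\int Y\,d\pi_x\Big\|\le C_eh^e\quad\text{for every }e>0. \tag{23}$$

Under B2(b), take $J=[-\delta,1+\delta]$ with $\delta$ small, and let $\pi_x$ be the unit mass at $-\delta$. Here $k$ is a finite linear combination of derivatives of $K_h=h^{-1}K(\cdot/h)$, and $K$ is a Schwartz function. So $\|Y(x)\|$ and $\|Y(-\delta)\|$ are both $O(h^e)$, and (23) holds.

Under B2(a), take $J=[-b,b]$, where $b\ge3$ is chosen below. Let $\chi_1$ be smooth, supported on $[-1,2]$, and equal to one on $[0,1]$. Let $\chi_0$ be smooth, supported on $[-2,-1]$, with integral one. For a finite signed measure $\mu$ on $J^c$, put

$$F_\mu=\chi_1\cdot(k*\mu)+\Big(\mu(\mathbb R)-\int\chi_1\cdot(k*\mu)\Big)\chi_0.$$

This function is supported on $[-2,2]$, has integral $\mu(\mathbb R)$, and equals $\int Y\,d\mu$ on $[0,1]$. By (13), $\sup|F_\mu^{(j)}|\le C_j'\|\mu\|_{TV}$ for every $j$, with constants that do not depend on $b$ or $h$.

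The Fourier transform of $F_\mu$ thus decays faster than any power, while $\phi_K(ht)=1$ for $|t|\le c/h$. Since $k*\psi=K_h$, it follows that

$$\Big\|\int Y(y)\,(\psi*F_\mu)(y)\,dy-\int Y\,d\mu\Big\|=\|K_h*F_\mu-F_\mu\|\le C_eh^e\|\mu\|_{TV}. \tag{24}$$

Let $\mu^{\rm in}$ and $\mu^{\rm out}$ be the restrictions to $J$ and $J^c$ of the measure with density $\psi*F_\mu$. Their total masses add up to $\mu(\mathbb R)$, and $\|\mu^{\rm in}\|_{TV}\le C\|\mu\|_{TV}$. Moreover,

$$\|\mu^{\rm out}\|_{TV}\le P\{|\epsilon_1|>b-2\}\int|F_\mu|\le\|\mu\|_{TV}/2,$$

once $b$ is large enough in terms of $\psi$ and $K$.

Start from $\mu_0=\delta_x$, put $\mu_{i+1}=\mu_i^{\rm out}$, and let $\pi_x=\sum_{i\ge0}\mu_i^{\rm in}$. Then $\|\mu_i\|_{TV}\le2^{-i}$, and the masses telescope to one. Summing (24) over $\mu=\mu_i$ gives (23). The construction is continuous in $x$.

We now prove (15). On each cell, interpolate $Y$ by an $\mathbb H$-valued polynomial of degree $d$ at $d+1$ equally spaced points, including both endpoints. The interpolant is continuous on $J$, so it has the form $Y_0+\mathcal E\Phi$. By (12), its error is at most

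$$CD^{-d-1}h^{-\beta-p-d-3}\le Cn^{-\kappa(d+1)+\beta+p+2},$$

which is at most $Cn^{-A''}$ for large $d$.

On an interval, the squared supremum of a polynomial of degree $d$ is at most $C_d$ times its mean square. Hence $\langle\theta,\Phi(x)\rangle^2\le CD\,E\langle\theta,\Phi(U)\rangle^2=CD|\theta|^2$ for $x\in J$. This proves (15) on $J$.

For $x\notin J$, define $\Phi(x)=\int\Phi\,d\pi_x$. Both bounds in (15) then follow from (23) and $h\le n^{-\eta}$. □

PROOF OF LEMMA 3:

Let $d_H$ be the Hellinger distance, that is, the $L^2$ distance between the square roots of two densities. We have $d_{TV}\le2d_H$. Also, $d_H^2$ is jointly convex, is subadditive over products, and does not increase under measurable maps.

*A single cell.* Put $\mathbf p(u)=(u,u^2,\dots,u^d)$. Let $L_e=\sum_{i\le e}\mathbf p(U_i)$, where the $U_i$ are iid uniform on $[0,1]$. The map $(u_1,\dots,u_d)\mapsto\sum_i\mathbf p(u_i)$ has a nonzero Vandermonde Jacobian at points with distinct coordinates. So the law of $L_d$ dominates a positive multiple of Lebesgue measure on some ball.

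This law is therefore a mixture that gives a fixed weight $c_1>0$ to a law $\Pi$ whose density has a compactly supported Lipschitz square root. A shift by $y$ moves $\Pi$ by at most $C|y|$ in Hellinger distance.

Given a Binomial$(\lfloor e/d\rfloor,c_1)$ variable $B'$, the vector $L_e$ is a sum of $B'$ independent variables with law $\Pi$ and an independent remainder. Spread a shift $y$, with $|y|\le\sqrt d$, equally over these $B'$ variables, and use $d_H^2\le2$ if $B'=0$. This gives

$$d_H^2(L_e+y,L_e)\le C\,E(B'+1)^{-1}\le C/(e+1).$$

Let $N_1$ be an independent Poisson variable with mean $\lambda$. Since $E(N_1+1)^{-1}\le1/\lambda$, we obtain

$$d_H^2\big((N_1,L_{N_1}+y),(N_1,L_{N_1})\big)\le C/\lambda,\qquad d_H^2\big((N_1+1,L_{N_1}),(N_1+1,L_{N_1+1})\big)\le C/\lambda,$$

the second bound by conditioning on the added summand. Furthermore,

$$d_H^2\big((N_1+1,L_{N_1+1}),(N_1,L_{N_1})\big)=d_H^2(N_1+1,N_1)=E\big(\sqrt{N_1/\lambda}-1\big)^2\le1/\lambda.$$

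The triangle inequality and translation invariance now give, for all $z\in\mathbb Z$ and $y\in\mathbb R^d$,

$$d_H\big((N_1+z,L_{N_1}+y),(N_1,L_{N_1})\big)\le C(|z|+|y|+1)/\sqrt\lambda. \tag{25}$$

*Decomposition of $\theta$.* On the $j$-th cell $[x_j,x_{j+1}]$, write $\Phi(x_j+u|J|/D)=\Phi(x_j)+\mathcal M_j\mathbf p(u)$ for a matrix $\mathcal M_j$. By continuity, $\Phi(x_{j+1})-\Phi(x_j)=\mathcal M_j\mathbf p(1)$.

Orthonormality gives $\theta=E[\Phi(U)\langle\theta,\Phi(U)\rangle]$. Split this expectation over the cells, and use $E\Phi(U)=0$ and the Cauchy–Schwarz inequality. We get

$$\theta=\sum_{j=1}^D\{z_j'\Phi(x_j)+\mathcal M_jy_j'\},\qquad\sum_jz_j'=0,\qquad\sum_j(z_j'^2+|y_j'|^2)\le C|\theta|^2/D.$$

Let $\varepsilon_j$ be the fractional part of $z_1'+\dots+z_j'$, so that $\varepsilon_0=\varepsilon_D=0$. Put $z_j=z_j'-\varepsilon_j+\varepsilon_{j-1}$, which is an integer, and $y_j=y_j'-\varepsilon_j\mathbf p(1)$. Summation by parts yields

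$$\theta=\sum_{j=1}^D\{z_j\Phi(x_j)+\mathcal M_jy_j\},\qquad\sum_jz_j=0,\qquad\sum_j(z_j^2+|y_j|^2+1)\le C(|\theta|^2/D+D). \tag{26}$$

*Poissonization.* Write $g=c_g\mathbf 1_J/|J|+(1-c_g)g_1$, where $g_1$ is a density. Draw a Poisson number of points from $g$, with mean $N/2$. If there are fewer than $N$ points, add independent ones to bring the total to $N$. Let $S'$ be the sum of $\Phi$ over all these points. By Chebyshev's inequality, $d_{TV}(S',S_N)\le C/N$.

Among the Poisson points, let $N_j$ count those that come from the uniform component and fall in the $j$-th cell. Let $L^{(j)}$ be the sum of $\mathbf p$ over their relative positions in that cell. The pairs $(N_j,L^{(j)})$ are independent copies of the pair in (25), with $\lambda=c_gN/(2D)$. Moreover,

$$S'=\sum_{j=1}^D\{N_j\Phi(x_j)+\mathcal M_jL^{(j)}\}+\mathcal R\Big(\sum_jN_j\Big),$$

where the random function $\mathcal R$ accounts for all the other points and is independent of these pairs.

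Shift the $j$-th pair by $(z_j,y_j)$, for each $j$. By (26), this leaves $\sum_jN_j$ unchanged and adds exactly $\theta$ to $S'$. Therefore (25) and (26) give

$$d_H^2(S'+\theta,S')\le C\lambda^{-1}(|\theta|^2/D+D)\le C(|\theta|^2+D^2)/N.$$

Together with $d_{TV}(S',S_N)\le C/N$, this proves the lemma. □
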